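\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overlapping Fairness:\\ The Cost of Balancing Many Attributes in a Dense Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one binary attribute splits the nodes of a weighted graph evenly, the densest evenly split subgraph can be approximated within a factor of $2$. Anagnostopoulos et al.\ showed that this is optimal under the small set expansion hypothesis (SSEH). We determine what becomes of this factor for $k$ overlapping binary attributes, each of which splits the input evenly. For fixed $k$, assuming SSEH and $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time ratio is $k^{(1/2+o(1))k}$, far more than the number of attribute combinations. Under the same assumptions, we determine the best ratio up to a factor of $2$ when the output may have relative imbalance $\Delta$. It is $(1-o(1))/\Delta$ whenever $\Delta\ge k^{-(1/2-\gamma)k}$ for a constant $\gamma>0$. If $k$ grows with the number $n$ of nodes, exact fairness admits an $n^{o(1)}$-approximation for $k=o(\log n/\log\log n)$. Under the exponential time hypothesis, it admits no $n^{1-\varepsilon}$-approximation for $k=\omega(\log n/\log\log n)$.
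\end{abstract}

\section{Introduction}

The density of a set of nodes is the average degree of the subgraph it induces. A densest set can be found in polynomial time~\cite{G84}, but it may be drawn from a single group of the population. Anagnostopoulos, Becchetti, Fazzone, Menghini and Schwiegelshohn~\cite{ABFMS} therefore color the nodes red and blue and ask for a densest set with equally many nodes of each color. When the input itself is balanced, they obtain a $2$-approximation by padding the unconstrained optimum, and they prove a matching lower bound under SSEH. They close by proposing the study of multiple, possibly overlapping, color classes.

We study how far their guarantee extends in that direction. Each node has $k$ binary attributes, each attribute is balanced in the input, and each must be balanced in the output. There are two reasons to look at this setting.

\paragraph{Several Protected Attributes}
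A team may have to be balanced by gender, seniority and location at once. The requirement concerns each attribute separately. We cannot treat the $2^k$ combinations as colors and balance those, since many combinations may be rare or absent.

\paragraph{Soft Constraints}
The spectral algorithm of~\cite{ABFMS} returns a set whose relative imbalance is at most a parameter $\Delta$. With one attribute, removing the remaining imbalance costs a factor of at most $2$. With several attributes, it is not clear how much density a small tolerance saves.

\subsection{Contributions}

Let $\rho_k(\Delta)$ be the best ratio to the exactly fair optimum that a polynomial-time algorithm can guarantee on fair weighted graphs with $k$ attributes, if its output may have relative imbalance $\Delta$ in each attribute. Here $k$ and $\Delta$ are constants. Our bounds are stated in terms of
\begin{equation}\label{eq:def}
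W_k=\max\; x^TB^{-1}y
\qquad\text{and}\qquad
R_k(\Delta)=\frac{1+W_k}{1+\Delta W_k},
\end{equation}
where the maximum is over $j\le k$, invertible $B\in\{\pm1\}^{j\times j}$ and $x,y\in\{\pm1\}^j$. A theorem of Alon and V\~u~\cite{AV97} implies $W_k=k^{(1/2+o(1))k}$.

We first show that $\rho_k(\Delta)\le R_k(\Delta)$ (Theorem~\ref{thm:alg}). Our main result (Theorem~\ref{thm:hard}) is that this is essentially optimal. Assuming SSEH and $\mathrm{P}\ne\mathrm{NP}$:
\begin{itemize}
\item[(a)] $\rho_k(\Delta)>R_k(\Delta)/2$ for all $k$ and $\Delta$. In particular, $\rho_k(0)=k^{(1/2+o(1))k}$.
\item[(b)] $\rho_k(\Delta)\ge(1-\varepsilon)R_{k-c}(\Delta)$ for all $k>c$, where $c$ depends only on $\varepsilon$. In particular, $\rho_k(\Delta)=(1-o(1))/\Delta$ if $\Delta\ge k^{-(1/2-\gamma)k}$ for a constant $\gamma>0$.
\item[(c)] $\rho_1(\Delta)=\rho_2(\Delta)=2/(1+\Delta)$ and $\rho_3(\Delta)=4/(1+3\Delta)$.
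\end{itemize}
The $o(1)$ terms above refer to $k\to\infty$. The threshold of~\cite{ABFMS} is the case $k=1$, $\Delta=0$. We are not aware of an earlier lower bound above $2$ for fair input graphs.

We then let $k$ grow with $n$ and require exact fairness. Padding gives ratio $n^{o(1)}$ for $k=o(\log n/\log\log n)$. Under the exponential time hypothesis (ETH), ratio $n^{1-\varepsilon}$ is impossible for any monotone, efficiently computable $k=\omega(\log n/\log\log n)$ (Theorem~\ref{thm:eth}). This remains true on graphs that satisfy the hypotheses of the spectral recovery theorem of~\cite{ABFMS}.

\paragraph{Overview of approach.}
An ill-conditioned sign matrix yields a linear score on attribute vectors. One attribute vector $\tau$ has score $W_k$, while the vectors of score $\pm1$ span the whole space. A population made of these vectors can be perfectly balanced, yet each selected node with vector $\tau$ must be offset by $W_k$ others. We hide a small dense set among the nodes with vector $\tau$, and supply just enough nodes with vector $-\tau$ to offset that set cheaply. This loses a factor of $2$, because the offsetting nodes make up half of the optimum. To remove the loss, we hide many dense sets that offset one another. They lie in graphs of very different sizes, so a solution that misses the hidden sets profits from only one of these graphs.

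\subsection{Related work}

\paragraph{Densest Subgraph}
The densest at-least-$k$ subgraph problem has a $2$-approximation~\cite{KS09}. This is optimal under SSEH~\cite{M18}; see~\cite{LMT26} for hardness under other assumptions. Miyauchi et al.~\cite{MCST23} extend the padding algorithm of~\cite{ABFMS} to $\ell$ \emph{disjoint} colors, with ratio $O(\min\{\ell,\sqrt n\})$ when the whole graph is feasible. Our lower bound shows that, under SSEH, no ratio polynomial in the number of attribute combinations is possible once the classes overlap. Other formulations use regularizers~\cite{KSK24}, or quotas together with a prescribed size~\cite{LSK25}.

\paragraph{Algorithmic Fairness}
Chierichetti et al.~\cite{CKLV17} decompose a population into small balanced sets, called fairlets. The circuits of Section~\ref{sec:alg} play a similar role. Overlapping groups have been treated in clustering, with small additive violations of the constraints~\cite{BCFN19}. Projection onto a fair subspace was used for spectral clustering in~\cite{KSAM19}.

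\paragraph{Ill-Conditioned Matrices}
The growth of $W_k$ is not our contribution. It follows from~\cite{AV97}, which builds on H{\aa}stad's threshold gates with large weights~\cite{H94} and also constructs very large indecomposable regular hypergraphs. Decomposition into circuits is a standard tool in linear programming; see~\cite{ENV22}. Our ETH bound starts from the lower bound of Knop, Pilipczuk and Wrochna~\cite{KPW} for integer programs with few constraints.

\subsection{Preliminaries and Notation}

A graph $G(V,E,w)$ is undirected and loopless, with $n$ nodes and nonnegative rational weights. We write $w(S)$ for the total weight of the edges inside $S$. The density of a nonempty set is $D_S=2w(S)/|S|$.

Each node $v$ has a \emph{type} $a(v)\in\{\pm1\}^k$, and $a(S)=\sum_{v\in S}a(v)$. For rational $\Delta\in[0,1]$, a set $S$ is \emph{$\Delta$-fair} if $\|a(S)\|_\infty\le\Delta|S|$. It is \emph{fair} if $a(S)=0$, and $G$ is fair if $V$ is. Let $\OPT_\Delta$ be the largest density of a nonempty $\Delta$-fair set. Duplicating an attribute changes none of these notions, so a lower bound for $j\le k$ attributes also holds for $k$.

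\begin{definition}
An $(\alpha,\Delta)$-approximation receives a fair graph and returns a nonempty $\Delta$-fair set of density at least $\OPT_0/\alpha$. We let $\rho_k(\Delta)$ be the infimum of all $\alpha$ for which a polynomial-time $(\alpha,\Delta)$-approximation exists for $k$ attributes.
\end{definition}

Our upper bound also holds against $\OPT_\Delta\ge\OPT_0$, so all our bounds on $\rho_k(\Delta)$ apply to either benchmark.

\paragraph{Linear algebra notation.}
We write $\one$ for the all-ones vector. From~\eqref{eq:def},
\begin{equation}\label{eq:recip}
\frac1{R_k(\Delta)}=\Delta+\frac{1-\Delta}{1+W_k}.
\end{equation}
Hence $R_k(\Delta)$ is nondecreasing in $W_k$, and it lies between $\min\{1+W_k,1/\Delta\}$ and half of that value.

\begin{fact}[Alon and V\~u~\cite{AV97}]\label{fact:av}
The maximum absolute value of an entry of $F^{-1}$, over all invertible $F\in\{0,1\}^{j\times j}$, is $j^{(1/2+o(1))j}$.
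\end{fact}

\begin{lemma}\label{le:W}
We have $W_1=W_2=1$, $W_3=3$ and $W_k=k^{(1/2+o(1))k}$. Moreover, for some $j\le k$ there are a basis $B_1,\dots,B_j\in\{\pm1\}^j$ of $\mathbb{R}^j$, a vector $\tau\in\{\pm1\}^j$ and a vector $u\in\mathbb{Q}^j$ such that
\[
|\ip{u}{B_l}|=1\ \text{ for all } l,\qquad \ip{u}{\tau}=\|u\|_1=W_k .
\]
\end{lemma}
\begin{proof}
The maximum over $x$ in~\eqref{eq:def} is $\|B^{-1}y\|_1$. For $j\le2$, the vector $y$ is a column of $B$ up to sign, so this norm is $1$. For $j=3$, every sign vector is, up to sign, one of
\begin{equation}\label{eq:tetra}
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).
\end{equation}
These four sum to zero, so the norm takes the values $1$ and $3$.

Cramer's rule and Hadamard's inequality give $W_k\le k^{k/2+2}$. For the lower bound, let $F$ be an invertible $0/1$ matrix of order $k-1$ and put
\[
B=\begin{pmatrix}2F-\one\one^T&-\one\\ \one^T&1\end{pmatrix}.
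\]
Adding the last row to the others shows that $B$ is invertible. It maps $(x,-\one^Tx)$ to $(2Fx,0)$, so $F^{-1}/2$ is a block of $B^{-1}$. The maximum in~\eqref{eq:def} is unchanged if $x,y$ range over $[-1,1]^j$. It is therefore at least the absolute value of every entry of $B^{-1}$, and Fact~\ref{fact:av} applies.

Finally, let $B,x,y$ attain the maximum. Take the columns of $B$ as the basis, $\tau=y$ and $u^T=x^TB^{-1}$. Then $\ip{u}{B_l}=x_l$ and $\ip{u}{\tau}=W_k$. The optimality of $y$ gives $\|u\|_1=W_k$.
\end{proof}

\section{Padding with Overlapping Attributes}\label{sec:alg}

With one attribute, any set can be made fair by at most doubling it. With $k$ attributes, the factor $2$ is replaced by $R_k(\Delta)$.

\begin{theorem}\label{thm:alg}
Fix $k$, $\Delta$ and $\varepsilon>0$. Given a fair graph, one can compute in polynomial time a $\Delta$-fair set of density at least $\OPT_\Delta/(R_k(\Delta)+\varepsilon)$. If $k$ is part of the input, one can compute in polynomial time a fair set whose density is within a factor $(2k)^{O(k)}$ of the unconstrained optimum.
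\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $T$ be the set of types that occur in $G$, and let $N\in\mathbb{N}^T$ count the nodes of each type. For $x\in\mathbb{R}_{\ge0}^T$, write $|x|=\sum_\sigma x_\sigma$ and $a(x)=\sum_\sigma x_\sigma\sigma$. A \emph{circuit} is an integer vector with greatest common divisor $1$ that generates an extreme ray of the cone $\{x\ge0: a(x)=0\}$.

\begin{lemma}\label{le:circuit}
If $C$ is a circuit and $C_\sigma>0$, then $|C|\le(1+W_k)C_\sigma$ and $C_\sigma\le k^{k/2}$.
\end{lemma}
\begin{proof}
Since $C$ is extreme, it is the only linear dependency, up to scaling, among the types in its support. The $j$ types of the support other than $\sigma$ are therefore independent. Choose $j$ coordinates on which they form an invertible matrix $B$, and let $y$ be the restriction of $\sigma$ to these coordinates. The other nonzero entries of $C/C_\sigma$ form the vector $-B^{-1}y$, whose $1$-norm is at most $W_k$. By Cramer's rule, $\det(B)\,C/C_\sigma$ is integral. Thus $C_\sigma$ divides $\det B$, and $|\det B|\le k^{k/2}$.
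\end{proof}

\begin{lemma}\label{le:pad}
Every nonempty $S\subseteq V$ has a $\Delta$-fair superset of size at most $R_k(\Delta)|S|+K$, where $K=2^kk^{k/2}(1+W_k)$ if $\Delta=0$ and $K=2^{k+1}/\Delta$ otherwise. It can be found in time polynomial in $n$ and $k$.
\end{lemma}
\begin{proof}
Let $y\le N$ count the types in $S$. Since $a(N)=0$, Carath\'eodory's theorem gives $N=\sum_l\lambda_lC^l$ with $\lambda_l>0$ and at most $|T|\le2^k$ circuits $C^l$. Such a decomposition can be computed in polynomial time~\cite{S86}. Put
\[
\mu_l=\lambda_l\max_{\sigma:\,C^l_\sigma>0}\frac{y_\sigma}{N_\sigma},
\qquad z=\sum_l\mu_lC^l .
\]
Then $a(z)=0$ and $y\le z\le N$. Bounding each maximum by a sum and using Lemma~\ref{le:circuit},
\[
|z|\le\sum_\sigma\frac{y_\sigma}{N_\sigma}\sum_{l:\,C^l_\sigma>0}\lambda_l|C^l|
\le(1+W_k)\sum_\sigma\frac{y_\sigma}{N_\sigma}\sum_l\lambda_lC^l_\sigma=(1+W_k)|y| .
\]
Every integer vector between $y$ and $N$ counts the types of some superset of $S$, so it remains to round.

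If $\Delta=0$, take $N-\sum_l\lfloor\lambda_l-\mu_l\rfloor C^l$. This vector is integral and fair, and it lies between $z$ and $N$. Its size is at most $|z|+\sum_l|C^l|\le|z|+K$.

If $\Delta>0$, write $|z|=(1+W)|y|$ with $0\le W\le W_k$. Let $\theta=\frac{1-\Delta}{1+\Delta W}$ and $x=(1-\theta)y+\theta z$. Then
\[
|x|=\frac{1+W}{1+\Delta W}\,|y|\le R_k(\Delta)|y|,
\qquad
\|a(x)\|_\infty\le(1-\theta)|y|=\Delta|x| .
\]
Let $\mu=2^k/(\Delta n)$. If $\mu>1$, then $n\le K$ and we return $V$. Otherwise $x'=(1-\mu)x+\mu N$ satisfies $\|a(x')\|_\infty\le\Delta|x'|-2^k$. Rounding all entries of $x'$ up changes each coordinate of $a(x')$ by at most $2^k$. The result is $\Delta$-fair, lies between $y$ and $N$, and has size at most $|x|+2^k/\Delta+2^k$.
\end{proof}

\paragraph{The algorithm}
For fixed $k$, return the densest of the following candidates.
\begin{enumerate}
\item All nonempty $\Delta$-fair sets of size at most $K/\varepsilon$.
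\item The set obtained by applying Lemma~\ref{le:pad} to a nonempty maximizer of $w(S)/(R_k(\Delta)|S|+K)$.
\end{enumerate}
The maximizer is found by binary search as in~\cite{G84}, since maximizing $w(S)-t|S|$ is a minimum cut problem. Let $S^*$ attain $\OPT_\Delta$. If $|S^*|\le K/\varepsilon$, it is a candidate. Otherwise the second candidate has density at least
\[
\frac{2w(S^*)}{R_k(\Delta)|S^*|+K}\ge\frac{\OPT_\Delta}{R_k(\Delta)+\varepsilon}.
\]
If $k$ is part of the input, apply Lemma~\ref{le:pad} with $\Delta=0$ to an unconstrained densest set. Its size grows by a factor of at most $1+W_k+K=(2k)^{O(k)}$.
\end{proof}

The factor $R_k(\Delta)$ in Lemma~\ref{le:pad} is optimal. With the vectors of Lemma~\ref{le:W}, take many nodes of type $\tau$ and balance them with nodes of types $\pm B_l$. If a $\Delta$-fair set $S$ contains $t$ of the former, then
\[
W_kt-(|S|-t)\le\ip{u}{a(S)}\le\Delta W_k|S|,
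\]
that is, $|S|\ge R_k(\Delta)\,t$. This example bounds the price of fairness. It does not yet bound the approximation ratio, because the fair optimum pays the same price.

\section{Hardness of Approximation}

Let $H$ be a regular weighted graph, scaled so that every weighted degree is $1$. The expansion of a set $S$ is then $1-D_S$. The problem $SSE(\eta,\delta)$ of Raghavendra and Steurer~\cite{RS10} is to tell the following cases apart.
\begin{description}
\item[Completeness] Some set $S$ of $\delta|V(H)|$ nodes has $D_S\ge1-\eta$.
\item[Soundness] Every set $S$ of $\delta|V(H)|$ nodes has $D_S\le\eta$.
\end{description}

\begin{conjecture}[SSEH~\cite{RS10}]
For each $\eta>0$ there is $\delta(\eta)>0$ such that SAT has a polynomial-time many-one reduction to $SSE(\eta,\delta(\eta))$.
\end{conjecture}

\subsection{A Fixed Number of Attributes}

\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm{P}\ne\mathrm{NP}$. For every rational $\Delta\in[0,1]$ the following hold.
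\begin{itemize}
\item[(a)] For every $k$, $\rho_k(\Delta)\ge\frac12R_k(\Delta)+\frac1{1+\Delta}$.
\item[(b)] For every $\varepsilon\in(0,1/2)$ there is $c=O(\varepsilon^{-1}\log\varepsilon^{-1})$, independent of $\Delta$, such that $\rho_k(\Delta)\ge(1-\varepsilon)R_{k-c}(\Delta)$ for all $k>c$.
\item[(c)] For $k\le3$, $\rho_k(\Delta)=R_k(\Delta)$.
\end{itemize}
\end{theorem}

All three parts come from one reduction, applied to different choices of the following object.

\begin{definition}\label{def:frame}
Let $\sigma_0,\dots,\sigma_h\in\{\pm1\}^k$ and $u_1,\dots,u_h\in\mathbb{Q}^k$, and let $p,q\ge0$ be rational. Call a type $\sigma$ \emph{safe} if $\ip{u_i}{\sigma}\ge-1$ for all $i$. These vectors form an \emph{$(h,p,q)$-frame} if
\begin{enumerate}
\item $\sigma_0+\dots+\sigma_h=0$;
\item $\sigma_1,\dots,\sigma_h$ are safe, and $\sigma_0$ is a nonnegative rational combination of safe types;
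\item $\ip{u_i}{\sigma_i}\ge p$ and $\|u_i\|_1\le q$ for $1\le i\le h$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:reduction}
Assume SSEH and $\mathrm{P}\ne\mathrm{NP}$. If an $(h,p,q)$-frame exists in dimension $k$, then
\[
\rho_k(\Delta)\ge\frac1{h+1}\left(hR+\frac2{1+\Delta}\right),
\qquad\text{where } R=\frac{1+p}{1+\Delta q}.
\]
\end{lemma}

The proof borrows three devices. Pairing a small set expansion instance with a clique is from~\cite{ABFMS}. Soundness was extended to a range of set sizes in~\cite{RST12}. Collecting small dense sets by repeated calls to an algorithm is standard for size-constrained densest subgraphs~\cite{AC09,KS09}.

\begin{proof}
Suppose that a polynomial-time $(\alpha,\Delta)$-approximation exists with $\alpha$ below the stated bound. We use it to decide SAT. Let $\beta=\frac2{(1+\Delta)R}$. For a sufficiently small rational $\xi\in(0,1)$, the number $\Gamma=1/R+(h+1)\xi$ satisfies
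\begin{equation}\label{eq:gap}
\alpha\Gamma<\frac{h(1-3\xi)+\beta}{h+1}.
\end{equation}
Set $M_0=0$ and $M_1=\max\{1,q,\beta\}/\xi$. For $i=1,\dots,h$ in turn, define the constants
\[
\eta_i=\frac{\xi^2}{17(M_i+1)^2},\qquad
\delta_i=\delta(\eta_i),\qquad
M_{i+1}=\max\left\{M_i,\frac1{\xi\delta_i}\right\}.
\]

\paragraph{The layers}
Given a formula $\varphi$, reduce it to an instance $H_i$ of $SSE(\eta_i,\delta_i)$ for each $i$. Let $s_i=\delta_i|V(H_i)|$ and $s=s_1\cdots s_h$. We may assume $s_i\ge3$, since otherwise $H_i$ can be solved by enumeration. Replace each node of $H_i$ by $r_i=s/s_i$ copies, and each edge of weight $w_e$ by a complete bipartite graph with weights $w_e/r_i$. The resulting \emph{layer} $V_i$ has $s/\delta_i$ nodes, all of weighted degree $1$. We claim:
\begin{itemize}
\item[(Y)] If $\varphi$ is satisfiable, some $S_i^*\subseteq V_i$ of size $s$ has $2w(S_i^*)\ge(1-\xi)s$.
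\item[(N)] Otherwise, every $U\subseteq V_i$ with $|U|\le(M_i+1)s$ has $2w(U)<\xi^2s$.
\end{itemize}
For (Y), take all copies of the dense set of $H_i$. For (N), let $x_v$ be the fraction of the copies of $v$ that lie in $U$. Sample $P\subseteq V(H_i)$ by including each $v$ independently with probability $x_v/(2(M_i+1))$, so that $\mathbb{E}|P|\le s_i/2$. Conditioned on both ends of a given edge lying in $P$, Markov's inequality bounds the probability of $|P|>s_i$ by $s_i/(2(s_i-1))\le3/4$. Every set of at most $s_i$ nodes of $H_i$ spans weight at most $\eta_is_i/2$. Hence
\[
\frac{\eta_is_i}2\ge\mathbb{E}\bigl[w(P)\cdot 1_{|P|\le s_i}\bigr]
\ge\frac{\sum_{\{v,v'\}}w_{vv'}x_vx_{v'}}{16(M_i+1)^2}
=\frac{w(U)}{16(M_i+1)^2\,r_i},
\]
which gives (N).

\paragraph{The graph}
Let $V_0$ be a clique on $s$ nodes with weights $\beta/(s-1)$. Take the disjoint union of $V_0,\dots,V_h$ and give the nodes of $V_i$ type $\sigma_i$. By Definition~\ref{def:frame}, some fixed multiset of safe types sums to $g\sigma_0$ for a positive integer $g$. Choose the least $n'\ge\max_i|V_i|$ with $n'\equiv s\pmod g$, and add $n'-|V_i|$ isolated nodes of type $\sigma_i$ for each $i\ge1$. The types now sum to $-(n'-s)\sigma_0$. Adding $(n'-s)/g$ copies of the multiset, as isolated nodes, yields a fair graph $G$ of polynomial size. Every node outside $V_0$ has a safe type.

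\paragraph{Dense sets are small}
Let $G'$, with weights $w'$, be obtained from $G$ by deleting edges. We show that for every $\Delta$-fair set $S$ of density greater than $\Gamma$ in $G'$, there is $i\in\{1,\dots,h\}$ with
\begin{equation}\label{eq:small}
|S|\le M_is\qquad\text{and}\qquad 2w'(S\cap V_i)\ge\xi|S| .
\end{equation}
Suppose not. Let $m=|S|$, $t_i=|S\cap V_i|$ and $d_i=2w'(S\cap V_i)/m$. The density of $S$ is $d_0+\dots+d_h$. Let $l\in\{0,\dots,h\}$ be the largest index with $m>M_ls$.

We first check that $d_i\le\xi$ for all $i\ne l$. For $i>l$, this holds because~\eqref{eq:small} fails. For $1\le i<l$, we have $d_i\le|V_i|/m\le1/(\delta_iM_{i+1})\le\xi$. For $i=0<l$, we have $d_0\le\beta s/m\le\xi$.

Next we bound $d_l$. Suppose $l=0$. All nodes of $V_0$ agree in the first attribute, so $t_0\le(1+\Delta)m/2$ and $d_0\le\beta t_0/m\le1/R$. Now suppose $l\ge1$. Then
\[
\Delta qm\ge\ip{u_l}{a(S)}\ge pt_l-qs-(m-t_l),
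\]
and therefore $d_l\le t_l/m\le1/R+qs/m\le1/R+\xi$. In both cases $S$ has density at most $\Gamma$, a contradiction.

\paragraph{The decision procedure}
Start with $U_1=\dots=U_h=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item Let $G'$ be $G$ without the edges that touch $U_1\cup\dots\cup U_h$. Run the approximation algorithm on $G'$ to obtain a set $S$.
\item If $S$ has density at most $\Gamma$ in $G'$, reject.
\item Otherwise choose $i$ satisfying~\eqref{eq:small} and add $S\cap V_i$ to $U_i$. If now $|U_i|\ge\xi s$, accept.
\end{enumerate}
Step 3 always adds a new node, because $w'(S\cap V_i)>0$. So the procedure halts in polynomial time.

\paragraph{Completeness}
Let $\varphi$ be satisfiable. The set $V_0\cup S_1^*\cup\dots\cup S_h^*$ is fair. Whenever Step 1 is run, every $|U_i|$ is less than $\xi s$, so each layer has lost edge weight less than $\xi s$. By (Y), the density of this set in $G'$ is at least the right-hand side of~\eqref{eq:gap}. The algorithm thus returns a set of density greater than $\Gamma$, and the procedure never rejects.

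\paragraph{Soundness}
The edges counted in~\eqref{eq:small} have both ends among the nodes newly added to $U_i$. Hence $2w(U_i)\ge\xi|U_i|$ holds throughout. If the procedure accepts, then $\xi s\le|U_i|\le(M_i+1)s$ and $2w(U_i)\ge\xi^2s$. By (N), $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Take the vectors of Lemma~\ref{le:W} and let $\sigma_0=-\tau$, $\sigma_1=\tau$ and $u_1=u$. The types $\pm B_l$ are safe, and every rational vector is a nonnegative rational combination of them. This is a $(1,W_k,W_k)$-frame, so Lemma~\ref{le:reduction} applies with $R=R_k(\Delta)$.

(b) Let $h$ be the least odd integer with $h\ge2/\varepsilon$. Let $L=\lceil\log_2(6/\varepsilon)\rceil$ and $c=2hL$. Apply Lemma~\ref{le:W} to $k-c$, and write $W=W_{k-c}$. We use one \emph{shared} block of $j$ coordinates and $h$ \emph{private} blocks, each consisting of $L$ pairs of coordinates. In $\mathbb{R}^{2L}$, define
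\[
\omega=\frac W2\,(1,1,2,2,\dots,2^{L-1},2^{L-1}),\qquad \nu=(1,-1,\dots,1,-1).
\]
Let $u_i$ equal $u$ on the shared block, $\omega$ on private block $i$, and $0$ elsewhere. Then $\|u_i\|_1=2^LW$.

For $0\le i\le h$, the shared block of $\sigma_i$ is $(-1)^iB_1$. For $1\le i\le h$, private block $i$ equals $-\one$ in $\sigma_0$ and $\one$ in $\sigma_i$. It equals $\nu$ in half of the other $h-1$ types and $-\nu$ in the rest. Since $h$ is odd, the types sum to zero. For distinct $i,i'\ge1$,
\[
\ip{u_i}{\sigma_i}\ge(2^L-1)W-1\ge0,\qquad \ip{u_i}{\sigma_{i'}}=\pm1 .
\]
Thus $\sigma_1,\dots,\sigma_h$ are safe.

It remains to generate $\sigma_0$ from safe types. Consider two families of sign vectors in $\mathbb{R}^{j}\times\mathbb{R}^{2L}$.
\begin{itemize}
\item The vectors $(B_l,\nu')$, where each pair of $\nu'$ is $(1,-1)$ or $(-1,1)$. Their inner product with $(u,\omega)$ is $\pm1$.
\item The vectors $(-\tau,\psi_r)$ for $0\le r<L$. Here $\psi_r$ consists of $r$ pairs $(-1,-1)$, then one pair $(1,1)$, and then pairs $(1,-1)$. Their inner product with $(u,\omega)$ is $-W-(2^r-1)W+2^rW=0$.
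\end{itemize}
The first family spans all vectors in which each of the $L$ pairs sums to zero. The pair sums of the second family form a triangular matrix with nonzero diagonal. Together they span $\mathbb{R}^{j+2L}$. Now copy the second component of each of these vectors into all $h$ private blocks. The resulting types and their negatives are safe. They span all vectors whose private blocks are equal, and $\sigma_0$ is such a vector.

We have built a frame with $1+p=(2^L-1)W$ and $q=2^LW$. By~\eqref{eq:recip} and $W\ge1$, we have $\Delta\le1/R_{k-c}(\Delta)$ and $1/W\le2/R_{k-c}(\Delta)$. Hence
\[
R=\frac{1-2^{-L}}{\Delta+2^{-L}/W}
\ge\frac{1-2^{-L}}{1+2^{1-L}}\,R_{k-c}(\Delta)
\ge\Bigl(1-\frac\varepsilon2\Bigr)R_{k-c}(\Delta).
\]
Since $h/(h+1)\ge1-\varepsilon/2$, Lemma~\ref{le:reduction} gives the claim.

(c) The upper bounds are Theorem~\ref{thm:alg}. For $k\le2$, the lower bound is (a). For $k=3$, let $h+1$ be a multiple of $4$, let $\sigma_0,\dots,\sigma_h$ cycle through the vectors~\eqref{eq:tetra}, and put $u_i=\sigma_i$. All inner products are $3$ or $-1$, so this is an $(h,3,3)$-frame. Letting $h\to\infty$ in Lemma~\ref{le:reduction} gives $\rho_3(\Delta)\ge4/(1+3\Delta)$.
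\end{proof}

\begin{corollary}
Assume SSEH and $\mathrm{P}\ne\mathrm{NP}$. Then $\rho_k(0)=k^{(1/2+o(1))k}$ as $k\to\infty$. For each constant $\gamma>0$, we have $\rho_k(\Delta)=(1-o(1))/\Delta$ uniformly over $k^{-(1/2-\gamma)k}\le\Delta\le1$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{le:W} and Theorems~\ref{thm:alg} and~\ref{thm:hard}(a). For the second, Theorem~\ref{thm:alg} gives $\rho_k(\Delta)\le1/\Delta$. In the stated range, $\Delta W_{k-c}\to\infty$ for every fixed $c$, so $\Delta R_{k-c}(\Delta)\to1$. Now apply Theorem~\ref{thm:hard}(b) with $\varepsilon$ arbitrarily small.
\end{proof}

\subsection{A Growing Number of Attributes}

For $k=o(\log n/\log\log n)$, Theorem~\ref{thm:alg} gives an exactly fair $n^{o(1)}$-approximation. We show that slightly more attributes rule out any polynomial improvement on the ratio $O(n)$ obtained by returning $V$.

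Let $\lambda_1\ge\dots\ge\lambda_n$ be the adjacency eigenvalues of $G$, and let $d_{\max}$ be its maximum degree. Call $G$ \emph{$\gamma$-planted} if $\lambda_1\ge4\max\{\lambda_2,|\lambda_n|\}$ and some nonempty fair set induces a subgraph of minimum degree at least $(1-\gamma)d_{\max}$. For one attribute, these conditions imply the hypotheses of the recovery theorem~\cite[Theorem 1]{ABFMS}.

\begin{theorem}\label{thm:eth}
Assume ETH and fix $\varepsilon,\gamma>0$. Let $k(n)=\omega(\log n/\log\log n)$ be nondecreasing and computable in time $n^{O(1)}$. There is no polynomial-time $(n^{1-\varepsilon},0)$-approximation for fair unweighted graphs with at most $k(n)$ attributes, even if the input is promised to be $\gamma$-planted.
\end{theorem}

We reduce from the following problem.

\begin{fact}[{\cite[Theorem 1]{KPW}}]\label{fact:kpw}
Under ETH, no algorithm decides in time $2^{o(m\log m)}$ whether $Ax=b$ has a solution $x\in\mathbb{N}^\ell$, where $A\in\{0,1\}^{m\times\ell}$, $b\in\mathbb{N}^m$ and $\ell,\|b\|_\infty=O(m\log m)$.
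\end{fact}

A \emph{binary system} is a homogeneous linear system with coefficients in $\{0,1\}$. We need one that multiplies an unknown by a very large integer. Related extensions of binary systems by short integer rows appear in~\cite{Den26}.

\begin{lemma}\label{le:amp}
For large $\kappa$, one can construct in time $2^{O(\kappa^2)}$ a binary system of $2\kappa+1$ equations, in an input $e$ and $2\kappa+1$ further unknowns, with the following property. For each value of $e$ there is exactly one solution, and every unknown is a fixed integer multiple of $e$. The largest absolute value $g$ of a multiplier satisfies $\kappa^{\kappa/3}\le g\le(\kappa+1)!$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:av} and exhaustive search, find $F\in\{0,1\}^{\kappa\times\kappa}$ whose inverse has an entry of absolute value at least $\kappa^{\kappa/3}$, say in column $l$. Append the $l$-th unit vector to $F$ as a column, obtaining $F'$. The kernel of $F'$ is spanned by an integer vector $z$ with greatest common divisor $1$, and $\kappa^{\kappa/3}\le\|z\|_\infty\le\kappa!$.

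Choose an integer vector $c$ with $\ip cz=1$. Then $c-z/\|z\|_2^2$ is a linear combination of the rows of $F'$. Subtracting integer multiples of the rows from $c$, we may assume that all coefficients of this combination lie in $[0,1)$. Then $-1<c_i<\kappa+1$, so $c_i\in\{0,\dots,\kappa\}$. The required system, in unknowns $v$ and $f$, is
\[
F'v=0,\qquad f_r+\sum_{i:\,c_i\ge r}v_i=0\quad(1\le r\le\kappa),\qquad e+\sum_rf_r=0 .
\]
It forces $v$ to be a multiple of $z$ with $\ip cv=e$. Hence $v=ez$, and the $f_r$ are determined as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We may assume $\gamma\le1/4$. Take an instance as in Fact~\ref{fact:kpw} with $m$ large, and let $U=\|b\|_\infty$. We may assume that $U\ge1$ and that $b_i=0$ for every zero row of $A$. Then $b'=UA\one-b$ has entries in $[0,\ell U]$. If the instance is feasible, it has a solution with $x\le U\one$. Let $J$ be the least integer with $2^J\ge(2\ell U+1)/\gamma$.

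\paragraph{The system}
We build a binary system on $x_1,\dots,x_\ell$, two unknowns $y$ and $e$, and auxiliary unknowns. As in~\cite{KPW}, large coefficients are expressed through powers of two. Put $y_0=y$, and for $0\le r<J$ impose
\[
y'_r+y_r=0,\qquad y''_r+y_r=0,\qquad y_{r+1}+y'_r+y''_r=0 .
\]
Then $y_r=2^ry$ and $y'_r=y''_r=-2^ry$, and all unknowns of this \emph{chain} sum to $y$. Build the same chain for $e$. Using the unknowns $y'_r,e'_r$ and the binary digits of $b$ and $b'$, write
\[
Ax-by-b'e=0
\]
as $m$ equations with coefficients in $\{0,1\}$.

Finally, let $\kappa=\lceil\sqrt m\rceil$ and attach $t$ copies of the system of Lemma~\ref{le:amp}. The first has input $e$. Each later copy takes as its input an unknown with multiplier $\pm g$ in the previous copy. Some unknown then equals $\pm Qe$, where $Q=g^t$.

We take $t$ to be the least positive integer with $k(g^t)\ge2m$. For any constant $\xi>0$, the number $g^{\lceil\xi\kappa\rceil}$ has logarithm $\Theta(m\log m)$, so $k(g^{\lceil\xi\kappa\rceil})=\omega(m)$. Hence $t=o(\kappa)$ and $Q=2^{o(m\log m)}$. The system has $m+6J+t(2\kappa+1)<2m$ equations.

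\paragraph{The graph}
To an unknown whose column in the system is $C$, associate the type $(2C-\one,1)$. Introduce one more unknown $x_0$, with type $(-\one,1)$. The combination of these types, weighted by the values of the unknowns, vanishes exactly when the system holds and $x_0$ is minus the sum of the other unknowns. Given the system, the latter condition reads
\[
x_0=-(\one^Tx+y)+\mu_0e
\]
for a fixed integer $\mu_0$, where $x=(x_1,\dots,x_\ell)$.

Every node belongs to one unknown. It is either \emph{positive}, with the type of that unknown, or \emph{negative}, with the opposite type. A set of nodes assigns to each unknown its number of positive nodes minus its number of negative nodes. The set is fair exactly when these values satisfy the conditions above. We create three groups of nodes.
\begin{itemize}
\item $X$ has $U$ positive nodes for each of $x_1,\dots,x_\ell$, and $\ell U+1$ negative nodes for $x_0$.
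\item $Y$ has, for each unknown $\mu y$ in the chain of $y$, exactly $|\mu|$ nodes with the sign of $\mu$.
\item $Z$ has, for each unknown $\mu e$ in the chain of $e$ or in the $t$ attached systems, exactly $|\mu|$ nodes with the sign of $\mu$. It also has $|\mu_0|$ nodes for $x_0$, with the sign of $\mu_0$.
\end{itemize}
The whole node set represents the solution $x=U\one$, $y=e=1$, so it is fair. Make $Y$ a clique and join every node of $X$ to every node of $Y$. The nodes of $Z$ are isolated.

We have $|X|=2\ell U+1$ and $|X|/\gamma\le|Y|\le m^{O(1)}$. Also $Q\le n\le Qm^{O(1)}$, so there are at most $2m\le k(n)$ attributes. Since $Q\ge\kappa^{\kappa/3}$, we have $m=n^{o(1)}$ and $Q=n^{1-o(1)}$. On $X\cup Y$, the adjacency matrix differs from the all-ones matrix by a matrix of spectral norm $|X|$. Weyl's inequalities give $\lambda_1\ge|Y|\ge4|X|\ge4\max\{\lambda_2,|\lambda_n|\}$.

\paragraph{Completeness}
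Let $Ax=b$ with $x\in\mathbb{N}^\ell$ and $x\le U\one$. Take all of $Y$, and from $X$ take $x_i$ nodes for each $i\ge1$ and $\one^Tx+1$ nodes for $x_0$. This set represents a solution with $y=1$ and $e=0$, so it is fair. Its minimum degree is at least $|Y|-1=d_{\max}-|X|\ge(1-\gamma)d_{\max}$. Thus $G$ is $\gamma$-planted and $\OPT_0\ge1$.

\paragraph{Soundness}
Suppose the instance is infeasible, and let $S$ be a fair set that spans an edge. Then $S$ meets $Y$, so $y\ne0$. The unknowns $y$ and $e$ have one positive node each, so $y=1$ and $e\in\{0,1\}$. If $e=0$, then $S$ gives a nonnegative integer solution of $Ax=b$. Hence $e=1$ and $|S|\ge Q$. It follows that $D_S\le(|X|+|Y|)^2/Q=n^{-1+o(1)}$.

\medskip
To decide the instance, run the supposed algorithm for its polynomial time bound. Accept if it returns a fair set of density at least $n^{-1+\varepsilon}$. The total time is $2^{O(m)}+n^{O(1)}=2^{o(m\log m)}$, contradicting Fact~\ref{fact:kpw}.
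\end{proof}

\section{Conclusion and Future Work}

The factor $2$ for fair graphs survives a second attribute, up to an arbitrarily small additive loss. Assuming SSEH and $\mathrm{P}\ne\mathrm{NP}$, it becomes $4$ with a third attribute and grows as $k^{(1/2+o(1))k}$ afterwards. A tolerance $\Delta$ caps the loss at $1/\Delta$, and under the same assumptions this cap is asymptotically tight for $\Delta\ge k^{-(1/2-\gamma)k}$. Soft constraints, which gain at most a factor of $2$ for one attribute, thus matter far more when color classes overlap.

Several questions remain. For $k\ge4$, our bounds on $\rho_k(0)$ still differ by a factor of up to $2$. We have not determined the best ratio for $k=\Theta(\log n/\log\log n)$. It would also be interesting to obtain Theorem~\ref{thm:hard} from $\mathrm{P}\ne\mathrm{NP}$ alone.

\end{document}
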